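# RANKING WITH KNOWLEDGE GRAPH EMBEDDINGS: A SQUARE-ROOT THRESHOLD AND MINIMAX BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far generalization bounds for knowledge graph embedding can be extended to the benchmark metrics, filtered Hits@$\ell$ and mean reciprocal rank (MRR). Consider tail prediction in a graph with $n$ objects, $R$ relations and at least $an$ facts, where $a\le n/5$ and $R\ln n=a^{o(1)}$. The graph has an exact embedding that uses at most $Q$ vectors, and facts are missing completely at random at a fixed rate. We prove that the best worst-case scores fall from one to zero at $Q=\sqrt a$, up to a power of $R\ln n$. Accurate classification of triples remains possible whenever $\ln Q=o(a)$. For $Q=a^\beta$ we determine the scores asymptotically when $1/2<\beta<1$, and up to a constant factor when $\beta>1$ and $a=o(n)$.

## 1 INTRODUCTION

Kuželka & Wang (2019) analyze knowledge graph embedding when each fact is missing independently with probability $\delta$. Their motivation is that benchmarks are built in this way. They bound the number of misclassified triples. For a $K$-Lipschitz scoring function on a $d$-dimensional domain of diameter $D$, their realizable bound is small relative to the graph once the average degree is much larger than $Rd\ln(KDnd)$.

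Benchmarks, however, report how highly a held-out answer is ranked among the false answers to the same query. We determine when a guarantee of this kind is possible. The required degree turns out to be about $(KD)^{2d}$, which is exponential in the dimension. The obstruction applies to every algorithm.

**Main Technical Contributions** We measure a model by the number $Q$ of vectors available to it. Fix $\delta$, and let the graph have $n$ objects, $R$ relations and at least $an$ facts. Assume that $a\le n/5$ and $\lambda:=R\ln n=a^{o(1)}$. For any fixed $\xi>0$, Theorem 5 gives the following values for tail prediction, with analogous formulas for Hits@$\ell$ and MRR.

| Number of vectors | Best worst-case Hits@1 |
|---|---|
| $Q\le\sqrt a/\lambda^4$ | $1-o(1)$ |
| $a^{1/2+\xi}\le Q\le a^{1-\xi}$ | $(1+o(1))\ln(1/\delta)/\ln(Q^2/a)$ |
| $Q\ge a^{1+\xi}$, with $\ln Q=o(a)$ and $a=o(n)$ | $\Theta\big(a/(n\ln Q)\big)$ |

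In all three ranges, the number of misclassified triples can be made a vanishing fraction of the number of facts. The first value is attained in polynomial time, without knowledge of the scoring function. The hard instances for the second are TransE embeddings in the plane. The loss in that range is caused by the absence of negative examples: if these are also sampled, Hits@1 tends to one (Theorem 6).

## 2 PRELIMINARIES

### 2.1 KNOWLEDGE GRAPHS AND EMBEDDINGS

Let $\mathcal O$ be a set of $n$ objects and $\mathcal R$ a set of $R$ relations. A knowledge graph is a subset of $\mathcal O\times\mathcal R\times\mathcal O$.

A *model of size $Q$* consists of a set $\mathcal X$ of at most $Q$ vectors, called *codewords*, and a scoring function $\psi:\mathcal X^3\to\mathbb R$. An embedding assigns a codeword to every object and relation. It *represents* the graph $\{(h,r,t):\psi(\mathbf x_h,\mathbf x_r,\mathbf x_t)>0\}$. The set $\mathcal H$ of represented graphs has at most $Q^{n+R}$ members. Continuous models are treated in Section 9.

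**Note on notation.** A *query* is a pair $v=(h,r)$. For a graph $H$ we write $H_v=\{t:(v,t)\in H\}$. The ground truth is $\mathcal G^*$, its size is $m$, and its answer sets are $G_v$.

### 2.2 RANKING METRICS

Suppose that the objects have been ordered for each query. The *filtered rank* of $(v,t)\in\mathcal G^*$ is one plus the number of objects outside $G_v$ that precede $t$ (Bordes et al., 2013).

A metric gives weight $w(j)$ to rank $j$. For Hits@$\ell$, with $\ell$ fixed, $w(j)=\mathbb 1[j\le\ell]$ and we set $\Phi(x)=\ell/x$. For MRR, $w(j)=1/j$ and we set $\Phi(x)=(\ln x)/x$. In both cases
$$W(j):=\frac1j\sum_{i\le j}w(i)$$
is nonincreasing, $W(1)=1$, and $W(j)\sim\Phi(j)$ as $j\to\infty$.

**Remark 1.** To *rank by a graph $H$* is to list $H_v$ first, in uniformly random order, for each $v$. A true triple $(v,t)\in H$ then has expected weight $W(1+|H_v\setminus G_v|)$.

## 3 LEARNING SETTING

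The observed graph $\widehat{\mathcal G}$ retains each triple of $\mathcal G^*$ independently with probability $1-\delta$. A *method* maps $\widehat{\mathcal G}$, possibly at random, to an order for each query. Its score is
$$S=\frac1{\delta m}\sum_{\tau\in\mathcal G^*\setminus\widehat{\mathcal G}}w(\operatorname{rank}\tau).$$
The number of held-out triples is $(1+o(1))\delta m$ except with probability $n^{-\omega(1)}$, so dividing by that number would give the same asymptotic results.

**Definition 1** (Minimax score).
$$V=\inf_{\text{models of size }Q}\ \ \sup_{\text{methods}}\ \ \inf_{\mathcal G^*\in\mathcal H,\ |\mathcal G^*|\ge an}\mathbb E[S].$$
*The method may depend on the model and on all parameters.*

**Standing assumptions.** Throughout, $\delta\in(0,1)$ is fixed and $n\to\infty$. The parameters $a,R,Q$ may depend on $n$, with $m\ge an$, $a\le n/5$ and $\lambda=R\ln n=a^{o(1)}$.

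## 4 INTUITION AND OUTLINE OF THE ARGUMENT

Take about $a$ heads, each linked to all tails apart from $k$ exceptions. Predicting every link makes only $k$ mistakes per head. Yet if the exceptions look like held-out answers, a held-out answer has a uniformly distributed rank in $\{1,\dots,k+1\}$.

Heads with the same codeword have the same exceptions, and about $a/Q$ heads share each codeword. A fixed set of $k$ tails is entirely unobserved for about $\delta^ka$ heads by chance, with fluctuations of order $\sqrt{\delta^ka}$. A set of exceptions adds about $a/Q$ to this count. It should therefore stay hidden when
$$\delta^{-k}\ll Q^2/a.$$

Section 7 confirms this. Sections 5 and 6 show that, for $Q\le a/\lambda^8$, no graph is substantially harder, whatever its degrees and however similar its answer sets. We first compute an estimate with few misclassified triples. We then delete sets of $k$ tails that are jointly unobserved too often among similar queries. Each deleted set is charged to many errors or disagreements within the estimate, so few true triples are lost.

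## 5 TWO PILOT ESTIMATES

Both estimates are standard. The first is the rule of Liu et al. (2002), and the second is singular value truncation (see Chatterjee, 2015).

**Theorem 1.** *Let a sample retain each triple of $\mathcal G^*\in\mathcal H$ independently with probability $1-\delta'$.*

*(a) Let $H$ be a smallest member of $\mathcal H$ containing the sample. With probability at least $1-1/n$,*
$$|H\setminus\mathcal G^*|\le|\mathcal G^*\setminus H|\le\frac{(n+R)\ln Q+\ln n}{\ln(1/\delta')}.$$

*(b) From the sample, $Q$ and $\delta'$, one can compute in polynomial time a graph $H$ with $|H\triangle\mathcal G^*|=O(QnR/(1-\delta')^2)$ with probability $1-o(1)$.*

By (a), $o(m)$ classification errors are achievable whenever $\ln Q=o(a)$.

## 6 PRUNING THE PILOT ESTIMATE

Let $\eta=1/\ln n$ and $\delta_1=\delta/(1-\eta)$. Put each observed triple into a pilot sample $\widehat{\mathcal G}_1$ independently with probability $\eta/(1-\delta)$. This sample retains each true triple with probability $\eta$.

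Call all triples outside $\widehat{\mathcal G}$ *blank*. In addition, declare each triple of $\widehat{\mathcal G}_1$ blank independently with probability $\delta_1$. Conditionally on $\widehat{\mathcal G}_1$, true triples are then blank independently with probability $\delta_1$. False triples are always blank.

Let $H$ be an estimate computed from $\widehat{\mathcal G}_1$. Set $\varepsilon=1/(Q\lambda^4)$, and let $k$ be the least positive integer with
$$\delta_1^{-k}\ge Q^2\lambda^7/a.\tag{1}$$

**Definition 2** (Pruned estimate). *For each query $v$ with $H_v\neq\emptyset$, let*
$$\mathcal N(v)=\{u:|H_u\triangle H_v|\le4\varepsilon|H_v|\},\qquad b_v=\delta_1^k|\mathcal N(v)|,\qquad s_v=\frac{|H|}{Q\lambda^2|H_v|}.$$
*For a $k$-element set $T\subseteq H_v$, let $X_v(T)$ count the queries $u\in\mathcal N(v)$ such that $(u,t)$ is blank for all $t\in T$. Flag $T$ if $X_v(T)\ge b_v+2s_v$. Obtain $H'_v$ from $H_v$ by deleting the union of a maximal family of disjoint flagged sets. Empty answer sets remain empty.*

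**Theorem 2.** *Suppose that $Q\le a/\lambda^8$ and $|H\triangle\mathcal G^*|\le m/(Q\lambda^5)$. With probability $1-o(1)$, conditionally on $\widehat{\mathcal G}_1$, all but $o(m)$ true triples $(v,t)$ satisfy*
$$t\in H'_v\qquad\text{and}\qquad|H'_v\setminus G_v|\le k-1.$$

## 7 HIDING EXCEPTIONS

The first construction limits every method, including one that knows the model.

**Theorem 3.** *Let $n\ge20$ and $\theta\in(0,1)$. Let $q,k$ be positive integers with $qk\le n/20$ and $\lceil2a\rceil\delta^{-k}\le\theta^3q^2$. There is a model of size $2q+4$ in $\mathbb R^2$, with the TransE score $\psi=b_0-\|\mathbf x_h+\mathbf x_r-\mathbf x_t\|$, such that every method has*
$$\mathbb E[S]\le W(k+1)+\frac2\delta\Big(2\theta+\frac{qk}n\Big)$$
*on some represented graph with at least $an$ triples.*

When $Q$ is much larger than $a$, each head can have its own codeword. Each tail can then choose its exceptions among the heads, which gives every head many more false answers.

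**Theorem 4.** *Suppose that $a=o(n)$, $\ln Q=o(a)$ and $Q\ge a^{1+\xi}$ for a fixed $\xi>0$. Then*
$$V\le(1+o(1))\,\Phi\Big(\frac na\cdot\frac{\ln(Q/a)}{\ln(1/\delta)}\Big).$$

## 8 PUTTING THE BOUNDS TOGETHER

**Theorem 5.** *Under the standing assumptions, the following hold for Hits@$\ell$ and MRR, for any fixed $\xi>0$.*

*(a) If $Q\le\sqrt a/\lambda^4$, then $V\to1$. This is attained by a polynomial-time method that needs $Q$ and $\delta$ but not the model. If $Q/\sqrt a\to\infty$, then $V\to0$.*

*(b) If $a^{1/2+\xi}\le Q\le a^{1-\xi}$, then*
$$V=(1+o(1))\,\Phi\Big(\frac{\ln(Q^2/a)}{\ln(1/\delta)}\Big).$$

*(c) If $Q\ge a^{1+\xi}$, $\ln Q=o(a)$ and $a=o(n)$, then*
$$(1-o(1))\,\Phi\Big(\frac na\cdot\frac{\ln Q}{\ln(1/\delta)}\Big)\le V\le(1+o(1))\,\Phi\Big(\frac na\cdot\frac{\ln(Q/a)}{\ln(1/\delta)}\Big).$$

The bounds in (c) differ by a factor of at most $1+1/\xi+o(1)$. They agree asymptotically when $\ln Q/\ln a\to\infty$.

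**Example 1.** Hold out a tenth of the facts, and allow $\beta\log_2a$ bits per vector. For $\beta<1/2$ the minimax Hits@1 tends to one. For $1/2<\beta<1$ it is asymptotic to $1/((2\beta-1)\log_{10}a)$.

**Remark 2.** Head prediction is symmetric to tail prediction. The minimax average of the two therefore tends to one below the threshold in (a), and is at most $1/2+o(1)$ above it.

With negative examples, degree $Q\lambda^8$ is enough, where positive examples alone need degree of order $Q^2$.

**Theorem 6.** *Suppose that each false triple is also revealed as false, independently with probability $1-\delta$. Then $V\to1$ whenever $Q\le a/\lambda^8$.*

## 9 CONTINUOUS EMBEDDINGS AND THE REALIZABLE CASE

Kuželka & Wang use a domain $\mathcal X\subseteq\mathbb R^d$ of diameter at most $D$. Their scoring function satisfies $|\psi|\le M$ and is $K$-Lipschitz with respect to the sum of the distances in its three arguments. A triple is assigned probability $1/(1+e^{-\psi})$.

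We read their Definition 4 as follows, correcting a misprint in its second inequality. A problem is *$\gamma$-realizable* if every maximizer of the expected log-likelihood assigns probability at least $1-\gamma$ to true triples and at most $\gamma$ to false ones.

**Corollary 7.** *Under the standing assumptions, the following hold.*

*(a) Suppose that some embedding has $\psi\ge1$ on true triples and $\psi\le-1$ on false ones. If $a\ge\lambda^8(1+8KD)^{2d}$, then a polynomial-time method has $\mathbb E[S]\to1$.*

*(b) Let $\delta\le1/4$ and $M=\ln((1-\delta)/\delta)$. If $a=o\big((KD/(4M))^{2d}\big)$, there are a scoring function with parameters $K,D,M,d$ and a family of $\delta$-realizable graphs on which every method has worst-case expected score $o(1)$. These graphs have at least $an$ triples and satisfy the margin condition in (a).*

Thus the critical degree is $(KD)^{2d}$, up to factors $C_\delta^d$ and $\lambda^8$. In particular, the exponent $2d$ is optimal.

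## 10 RELATED WORK

The closest work is Kuželka & Wang (2019), whose sampling model we use. Kuželka & Davis (2019) study Markov logic networks under the same model. Lee et al. (2024) prove PAC-Bayesian bounds for triple classification from labeled true and false triples. Hsieh et al. (2015) bound average error for matrix completion from positive entries. Liu et al. (2002) and Mansouri & Ben-David (2025) give nearly matching bounds on the number of positive examples needed for classification, and the latter also use concepts with a few exceptions in a lower bound. These results concern losses other than filtered ranks.

Other limits on link prediction have different causes. Hibshman & Weninger (2023) derive limits from graph symmetries, and Badreddine et al. (2026) from insufficient expressiveness. Yang et al. (2022) show that incomplete test sets depress MRR, using a random tie-breaking calculation like Remark 1. Here the model is exact and the test set is complete. We know of no earlier minimax rates for filtered ranks in this setting.

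Aditya et al. (2009) and Xu et al. (2013) recover block-constant matrices when entries of both values are observed. Our $\chi^2$ comparison follows the usual approach to sparse mixtures (Ingster & Suslina, 2003). For $k=1$, our test resembles the degree test for planted cliques (Kučera, 1995). Theorem 4 uses Shannon's random coding idea.

## 11 CONCLUSIONS

Under our standing assumptions, accurate classification needs a degree only slightly larger than $\ln Q$. Accurate ranking needs degree about $Q^2$ in the worst case. An explanation of high benchmark scores for larger models must therefore use more than realizability, Lipschitz continuity and the number of facts. We have not determined the exact constant in Theorem 5(c) for polynomial $Q$, the rates for $Q=a^{1+o(1)}$, or whether maximum likelihood attains the threshold.

## A USEFUL INEQUALITIES

**Lemma 8** (Chernoff). *If $X$ is a sum of independent Bernoulli variables with mean $\mu$, then for $x>0$,*
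$$\Pr[X\ge\mu+x]\le e^{-x^2/(2\mu+x)},\qquad\Pr[X\le\mu-x]\le e^{-x^2/(2\mu)}.$$

**Lemma 9** (Pinsker's inequality with $KL\le\chi^2$). *The total variation distance between $\mu^{\otimes j}$ and $\nu^{\otimes j}$ is at most $\sqrt{j\chi^2(\mu\|\nu)/2}$, where $\chi^2(\mu\|\nu)=\sum_x(\mu(x)-\nu(x))^2/\nu(x)$.*

**Lemma 10** (Vershynin, 2018, Theorem 4.4.5). *Let $N\ge n$. An $N\times n$ matrix with independent mean-zero entries in $[-1,1]$ has operator norm at most $C\sqrt N$ with probability at least $1-2e^{-n}$, where $C$ is an absolute constant.*

## B PROOF OF THEOREM 1

(a) Let $x$ be the claimed bound. A fixed graph that omits more than $x$ true triples contains the sample with probability at most $(\delta')^x$. The union bound over $\mathcal H$ gives failure probability at most $Q^{n+R}(\delta')^x=1/n$. Also $|H|\le|\mathcal G^*|$ by minimality, which gives the first inequality.

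(b) Let $A$ be the $nR\times n$ indicator matrix of $\mathcal G^*$, with rows indexed by queries. Tails with the same codeword have equal columns, so $A$ has rank at most $Q$. Let $Y$ be the indicator matrix of the sample divided by $1-\delta'$, and let $\widehat A$ be its rank-$Q$ truncated singular value decomposition.

Then $\|\widehat A-Y\|\le\|A-Y\|$, and $\widehat A-A$ has rank at most $2Q$. Hence
$$\|\widehat A-A\|_F^2\le8Q\|Y-A\|^2.$$
Define $H$ by thresholding $\widehat A$ at $1/2$. Each error contributes at least $1/4$ to the left side. Lemma 10, applied to $(1-\delta')(Y-A)$, finishes the proof. ∎

## C PROOF OF THEOREM 2

Condition on $\widehat{\mathcal G}_1$ and take $n$ large. We have $|H\triangle\mathcal G^*|\le\varepsilon m/\lambda$, and so $m/2\le|H|\le2m$. The right side of (1) is at most $n$, so $k=O(\ln n)=O(\lambda)$.

**Step 1: the tests are reliable.** Let $L_v=|H|/|H_v|$. Since $|H_v|\le n$, we have $L_v\ge a/2$. Each $u\in\mathcal N(v)$ has $|H_u|\ge|H_v|/2$, so $|\mathcal N(v)|\le2L_v$. Together with (1), this gives
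$$s_v=\frac{L_v}{Q\lambda^2}\ge\frac{\lambda^6}2,\qquad\frac{s_v^2}{b_v}\ge\frac{L_v\delta_1^{-k}}{2Q^2\lambda^4}\ge\frac{\lambda^3}4.\tag{2}$$

The count $X_v(T)$ is a sum of independent Bernoulli variables. Its mean is $b_v+e_v(T)$, where
$$e_v(T)=\sum_{u\in\mathcal N(v)}\big(\delta_1^{|T\cap G_u|}-\delta_1^k\big).$$
Every summand lies between $0$ and $|T\setminus G_u|$.

Say that a test fails if it flags a set with $e_v(T)\le s_v$, or does not flag a set with $e_v(T)\ge3s_v$. By Lemma 8 and (2), a given test fails with probability at most
$$\exp\Big(-\frac{s_v^2}{2b_v+6s_v}\Big)=e^{-\Omega(\lambda^3)}.$$
There are at most $n^{k+2}=e^{O(\lambda^2)}$ tests. With probability $1-o(1)$ none fails, and we assume this from now on.

**Step 2: few triples are deleted.** For every $v$ with $H_v\ne\emptyset$,
$$\sum_{u\in\mathcal N(v)}|H_v\setminus G_u|\le\sum_{u\in\mathcal N(v)}\big(|H_v\setminus H_u|+|H_u\setminus G_u|\big)\le8\varepsilon|H|+|H\setminus\mathcal G^*|\le9\varepsilon|H|.\tag{3}$$
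The left side bounds the sum of $e_v(T)$ over any family of disjoint $k$-subsets of $H_v$. Each flagged set has $e_v(T)>s_v$. So at most $9\varepsilon|H|/s_v=9|H_v|/\lambda^2$ sets are deleted from $H_v$. Summing over $v$ gives $|H\setminus H'|\le9k|H|/\lambda^2=o(m)$. Therefore $|\mathcal G^*\setminus H'|=o(m)$.

**Step 3: most triples lie in large groups.** Call $v$ *accurate* if $G_v\ne\emptyset$ and $|H_v\triangle G_v|\le\varepsilon|G_v|$. The other queries contain at most $|H\triangle\mathcal G^*|/\varepsilon\le m/\lambda$ true triples.

Group the accurate queries by their true answer sets. There are at most $QR$ groups, since $G_{(h,r)}$ is determined by $r$ and the codeword of $h$. Call a group *heavy* if it contains at least $m/(Q\lambda)$ true triples. The remaining groups contain at most $Rm/\lambda=m/\ln n$ true triples in total.

**Step 4: heavy groups keep few false answers.** Let $v$ belong to a heavy group $\mathcal A$. Accuracy gives $|G_v|\le2|H_v|$. For $u\in\mathcal A$ it also gives $|H_u\triangle H_v|\le2\varepsilon|G_v|\le4\varepsilon|H_v|$. Thus $\mathcal A\subseteq\mathcal N(v)$, and
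$$|\mathcal A|\ge\frac m{Q\lambda|G_v|}\ge\frac{|H|}{4Q\lambda|H_v|}=\frac{\lambda s_v}4.\tag{4}$$
Any $k$-set $T\subseteq H_v\setminus G_v$ is disjoint from $G_u$ for all $u\in\mathcal A$. Hence $e_v(T)\ge(1-\delta_1)|\mathcal A|\ge3s_v$, and $T$ is flagged. By maximality of the deleted family, $H'_v$ contains no flagged set. So $|H'_v\setminus G_v|\le k-1$. ∎

## D PROOF OF THEOREM 3

**The graphs.** Split the objects into $p=\lceil2a\rceil$ heads and $N=n-p$ tails. The assumptions give $N-k\ge n/2$.

Choose disjoint $k$-sets of tails $B_1,\dots,B_q$ uniformly at random, and put $B_0=\emptyset$. Tails in $B_c$ have color $c$, and the other tails have color $0$. Independently give each head a color $c(h)$, which is $0$ with probability $\theta$ and otherwise uniform in $\{1,\dots,q\}$. For a fixed relation $r_1$, let
$$\mathcal G^*=\{(h,r_1,t):h\text{ a head},\ t\text{ a tail},\ t\notin B_{c(h)}\}.$$
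Then $m\ge p(N-k)\ge an$. It suffices to bound the average score over this random graph.

**The embedding.** Let $\mathbf u_1,\dots,\mathbf u_q$ be distinct unit vectors in the plane, $\mathbf u_0=0$, and $\mathbf z=(10,0)$. Map heads of color $c$ to $\mathbf u_c-\mathbf z$ and tails of color $c$ to $-\mathbf u_c$. Map $r_1$ to $\mathbf z$ and all other relations to $2\mathbf z$. This uses $2q+4$ codewords.

For a head of color $c$, the relation $r_1$ and a tail of color $c'$, the TransE distance is $\|\mathbf u_c+\mathbf u_{c'}\|$. It equals $2$ if $c=c'\ne0$ and is smaller otherwise. Every other triple has distance at least $8$. Taking $b_0$ slightly below $2$ represents $\mathcal G^*$.

**The other heads reveal little.** The observation is equivalent to the list of sets $U_h$ of tails that are unobserved for $(h,r_1)$. Let $P_B$ be the law of a set that contains $B$ and contains each other tail independently with probability $\delta$. For $|B|=k$,
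$$P_B(U)=\delta^{-k}\,\mathbb 1[B\subseteq U]\,P_\emptyset(U).\tag{5}$$

Fix a head $h$, and let $Y_h\in[0,n]$ be the total weight of its held-out triples. Condition on $c(h)=c\ne0$ and on all $B_{c'}$ with $c'\ne c$. Let $\Gamma$ be the set of tails outside these sets. Then $B=B_c$ is a uniform $k$-subset of $\Gamma$.

Given $B$, the unobserved sets of different heads are independent. The set $U_h$ has law $P_B$, and each of the others has law
$$\mu_B=\theta P_\emptyset+\frac{1-\theta}q\Big(P_B+\sum_{c'\notin\{0,c\}}P_{B_{c'}}\Big).$$
Define $\mu_\emptyset$ by replacing $P_B$ with $P_\emptyset$. Since $\mu_\emptyset\ge\theta P_\emptyset$, equation (5) gives
$$\chi^2(\mu_B\|\mu_\emptyset)\le\frac{\chi^2(P_B\|P_\emptyset)}{\theta q^2}\le\frac{\delta^{-k}}{\theta q^2}\le\frac{\theta^2}p.$$
By Lemma 9, drawing the sets of the other heads from $\mu_\emptyset$ changes $\mathbb E[Y_h]$ by at most $\theta n$.

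**The rank is uniform.** In this modified experiment, the other heads are independent of $(B,U_h)$. By (5), given all observations and the randomness of the method, $B$ is a uniform $k$-subset of $U_h\cap\Gamma$.

Choose $t$ uniformly from $(U_h\cap\Gamma)\setminus B$, if this set is nonempty. Given the set $B\cup\{t\}$, the element $t$ is uniform in it. Its position in this set under the method's order is therefore uniform, and its filtered rank is at least that position. So the held-out tails in $\Gamma$ have expected total weight at most
$$\mathbb E\big[|U_h\cap\Gamma|-k\big]\,W(k+1)\le\delta(N-k)W(k+1).$$
Tails outside $\Gamma$ contribute at most $qk$, and the case $c(h)=0$ contributes at most $\theta n$. In the original experiment, then,
$$\mathbb E[Y_h]\le\delta(N-k)W(k+1)+qk+2\theta n.$$
Finally $S\le\sum_hY_h/(\delta p(N-k))$ and $N-k\ge n/2$. ∎

## E PROOF OF THEOREM 4

**The graphs.** Let $q=\lfloor Q/2\rfloor$ and $\eta=1/\ln n$. Let $k$ be the largest integer with
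$$(q-1)\big((1-\eta)\delta\big)^k\ge a\ln^4n.$$
Then $k\sim\ln(Q/a)/\ln(1/\delta)$, so $k\to\infty$ and $k=o(a)$. Take $p=k+\lceil an/(n-2a)\rceil\sim a$ heads and $n-p$ tails.

Draw independent uniform $k$-sets of heads $B_1,\dots,B_q$. These sets define the model and are known to the method. Give each tail an independent uniform color $c(t)\in\{1,\dots,q\}$, and let
$$\mathcal G^*=\{(h,r_1,t):h\text{ a head},\ t\text{ a tail},\ h\notin B_{c(t)}\}.$$
For large $n$, $m=(p-k)(n-p)\ge an$. The model has one codeword per head, one per color and two for relations, with $\psi=\pm1$ according to this rule. Its size is $p+q+2\le Q$. It suffices to bound the optimal score averaged over the sets and the colors.

**The posterior.** Let $U_t$ be the set of heads $h$ for which $(h,r_1,t)$ is unobserved. Given the model and $\widehat{\mathcal G}$, the colors are independent, and $c(t)$ is uniform on $C_t=\{c:B_c\subseteq U_t\}$, as in (5). For $h\in U_t$, the triple $(h,r_1,t)$ is therefore false with probability
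$$\pi_{ht}=|\{c\in C_t:h\in B_c\}|\,/\,|C_t|.$$

By Lemma 8, $u=|U_t|$ satisfies $|u-k-\delta(p-k)|\le\eta\delta(p-k)$ except with probability $n^{-\omega(1)}$. Condition on such a set $U_t$, on $c(t)$ and on $B_{c(t)}$. Each of the other $q-1$ sets lies in $U_t$ independently, with probability
$$\rho=\binom uk\Big/\binom pk\ge\Big(\frac{u-k}{p-k}\Big)^k\ge\big((1-\eta)\delta\big)^k.$$
It lies in $U_t$ and contains a given $h\in U_t$ with probability $\rho k/u$.

Both resulting binomial counts have mean at least $(q-1)\rho/p\ge\frac12\ln^4n$. By Lemma 8, they are within a factor $1\pm\eta$ of their means except with probability $n^{-\omega(1)}$. The true color adds at most one to each. By a union bound, outside an event of probability $n^{-2}$,
$$\pi_{ht}\ge\pi:=(1-o(1))\frac k{\delta a}\qquad\text{for all tails }t\text{ and all }h\in U_t.$$

**The ranks.** Condition on a model and an observation satisfying this bound, and on the randomness of the method. Fix $h$ and read its unobserved tails in the method's order. They are false independently, each with probability at least $\pi$. For each $j$, the expected number of true ones preceded by exactly $j-1$ false ones is thus at most $\sum_{i\ge1}(1-\pi)^i\le1/\pi$.

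With $J=\lceil\pi n\rceil\to\infty$, the held-out triples of $h$ have expected total weight at most
$$\frac1\pi\sum_{j\le J}w(j)+n\,w(J+1).$$
For large $n$ this equals $\ell/\pi$ for Hits@$\ell$, and is at most $(\ln J+2)/\pi$ for MRR.

Put $\kappa=nk/a$, so that $\delta\pi n\sim\kappa$. Summing over the $p\sim a$ heads and dividing by $\delta an$ gives $(1+o(1))\Phi(\kappa)$. Since $S\le1/\delta$ and $\kappa\le n$, the exceptional event contributes $O(n^{-2})=o(\Phi(\kappa))$. ∎

## F PROOF OF THEOREM 5

**Methods for (a) and (b).** Apply Theorem 1 to $\widehat{\mathcal G}_1$, with $\delta'=1-\eta$.

- If $Q\le a/\lambda^8$, the first estimate makes $O(n\lambda^2)=O(m/(Q\lambda^6))$ errors.
- If $Q^2\le a/\lambda^8$, the second makes $O(Qn\lambda^2)=O(m/(Q\lambda^6))$ errors.

In either case Theorem 2 applies with probability $1-o(1)$. Rank by $H'$. With probability $1-o(1)$ there are $(1+o(1))\delta m$ held-out triples, so Remark 1 gives
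$$\mathbb E[S]\ge(1-o(1))W(k),$$
uniformly over the models and graphs.

In (a), use the second estimate. Condition (1) gives $k=1$, so $W(k)=1$ and pruning takes polynomial time. In (b), use the first estimate. Condition (1) then gives $k\sim\ln(Q^2/a)/\ln(1/\delta)$.

**Converses for (a) and (b).** Let $p=\lceil2a\rceil$. If $Q/\sqrt a\to\infty$, apply Theorem 3 with
$$q=\lfloor\min\{Q/2-2,\,a^{3/4}\}\rfloor,\qquad\theta=(q^2/p)^{-1/4},\qquad k=\Big\lfloor\frac{\ln(q^2/p)}{4\ln(1/\delta)}\Big\rfloor.$$
Here $k\to\infty$, $\theta\to0$ and $qk/n\to0$. Hence $V\to0$.

For (b), take $q=\lfloor Q/2\rfloor-2$, $\theta=1/\ln^2a$, and the largest $k$ with $p\delta^{-k}\le\theta^3q^2$. Then $k\sim\ln(Q^2/a)/\ln(1/\delta)=\Theta(\ln a)$. Both $\theta$ and $qk/n$ are $o(1/k)$, and so are negligible compared with $W(k+1)$.

**Part (c).** The upper bound is Theorem 4. For the lower bound, rank by the estimate $H$ of Theorem 1(a), computed from all of $\widehat{\mathcal G}$. With probability $1-o(1)$, the following hold.

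- The graph $H$ has at most $x=(1+o(1))\,n\ln Q/\ln(1/\delta)=o(m)$ errors of each kind.
- It contains $(1+o(1))\delta m$ held-out triples.
- Every query has at most $\delta n+n^{2/3}$ held-out answers, by Lemma 8.

Let $f_v=|H_v\setminus G_v|$, so that $\sum_vf_v\le x$. The average of $f_v$ over the held-out triples $(v,t)\in H$ is then at most $(1+o(1))nx/m\le(1+o(1))x/a$.

We have $W(1+f)\ge g(f)$, where $g(f)=\ell/(f+\ell)$ for Hits@$\ell$, and
$$g(f)=\frac{\ln(f+2)}{f+1}=\int_0^1\frac{dy}{1+y(f+1)}$$
for MRR. In both cases $g$ is convex, decreasing and asymptotic to $\Phi$. Remark 1 and Jensen's inequality give $\mathbb E[S]\ge(1-o(1))\Phi(x/a)$. ∎

## G PROOF OF THEOREM 6

Compute the first pilot estimate $H$ as in Appendix F. Delete $t$ from $H_v$ if $(u,t)$ is revealed as false for at least $s_v$ queries $u\in\mathcal N(v)$. By (3), this deletes at most $9|H_v|/\lambda^2$ tails from $H_v$.

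Let $v$ belong to a heavy group and let $t\in H_v\setminus G_v$. By (4), the number of such queries has mean at least $(1-\delta)\lambda s_v/4\ge2s_v$. By Lemma 8 and (2), $t$ survives with probability at most $e^{-s_v/4}=e^{-\Omega(\lambda^6)}$. A union bound shows that, with probability $1-o(1)$, no query in a heavy group retains a false answer. Ranking by the resulting graph gives rank one to all but $o(m)$ true triples. ∎

## H PROOF OF COROLLARY 7

(a) Take a maximal $1/(4K)$-separated subset of $\mathcal X$. By comparing volumes, it has at most $(1+8KD)^d$ points. Rounding all vectors to this subset changes each score by at most $3/4$, which preserves its sign. Apply Theorem 5(a).

(b) Let $\mathcal X$ be a ball of diameter $D$. By comparing volumes, a maximal $(2M/K)$-separated subset has $Q\ge(KD/(4M))^d$ points. Thus $Q/\sqrt a\to\infty$.

Take the hard model used for the converse in Theorem 5(a). Identify its codewords with points of this subset, and replace its positive and nonpositive scores by $M$ and $-M$. This table is $K$-Lipschitz. Extend it to $\mathcal X^3$ by McShane's formula $\mathbf y\mapsto\min_{\mathbf x}\{\psi(\mathbf x)+K\operatorname{dist}(\mathbf x,\mathbf y)\}$, with the minimum over triples of codewords, and clip the result to $[-M,M]$. The table and the Lipschitz constant are preserved, and $M\ge\ln3>1$.

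The expected log-likelihood is a sum over triples. On $[-M,M]$, the term of a true triple is uniquely maximized at $M$, which gives probability $1-\delta$. The term of a false triple is uniquely maximized at $-M$, which gives probability $\delta$. For each hard graph, its embedding attains all these maxima simultaneously, so every maximizer does. Each hard graph is therefore $\delta$-realizable, and the bound of Theorem 3 applies to this family. ∎
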